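# Sharp Convergence Rates of the Fixed-Size Orthogonal Greedy Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal greedy algorithm (OGA) trains a shallow ReLU$^k$ network with $n$ neurons to the optimal $H^m$ accuracy $n^{-1/2-\alpha}$, where $\alpha=\frac{2(k-m)+1}{2d}$. Xu and Xu proposed a fixed-size variant that repeatedly discards the oldest neuron and greedily selects a new one. In this paper, we determine its worst-case convergence rate. For every smooth convex energy and every initialization, half of the iterates in each sweep have energy error $O(n^{-2\alpha})$. This bound is sharp in every dimension, even with exact selection and infinitely many sweeps, so the whole dimension-independent part of the optimal rate is lost. For each $\varepsilon>0$, a condition number $O(\varepsilon^{-2})$ already allows periodic orbits with error at least of order $n^{-\alpha-\varepsilon}$. In contrast, if the network contains a fixed polynomial part, a single sweep attains the optimal rate for local energies on an interval and for Sobolev-norm minimization on spheres of any dimension. This also holds with randomized dictionaries.

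## 1. Introduction

Greedy algorithms are among the few methods for training shallow neural networks that have guaranteed convergence rates, both for approximation and for partial differential equations (PDEs) [6]. For targets in the variation space, OGA converges at the rate $n^{-1/2}$ for any bounded dictionary [2]. For the ReLU$^k$ dictionary in $H^m$, the rate improves to the optimal one [3, 4, 5],
$$
n^{-\frac12-\alpha},\qquad \alpha=\frac{2(k-m)+1}{2d}.\tag{1.1}
$$
Xu and Xu [1] extended this result to convex energies and randomized dictionaries. More recent work treats non-Hilbert Sobolev spaces [7] and greedy kernel methods [8]. All of these analyses use nested spaces.

In [1, Section 6.5], Xu and Xu also introduced the *Fixed-Size Iterative OGA*. It starts from any network with $n$ neurons and replaces them cyclically by greedy selection. In their two-dimensional experiment, two sweeps give orders between $1.25$ and $1.36$, while (1.1) gives $1.25$. They do not analyze the algorithm. Its spaces are not nested and its energy need not decrease, so it is natural to ask how much of (1.1) survives.

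Other replacement methods include cyclic matching pursuit [9], which refines sparse signal models. The methods in [10, 11] remove an atom with a small coefficient, and the improved guarantees obtained there concern sparse targets under restricted isometry or restricted strong convexity. The closest method for continuous dictionaries is the kernel exchange algorithm of Wenzel and Iske [12], which was studied numerically. We know of no convergence rate for cyclic replacement over the ReLU$^k$ dictionary.

We prove three results.

- For every smooth strongly convex energy, each sweep attains the error $O(n^{-\alpha})$ (Theorem 3.1).
- The exponent $\alpha$ cannot be improved over this class, for any $d$, $k$ and $m$ (Theorem 4.4). For $d>2(k-m)+1$, even the classical rate $n^{-1/2}$ fails.
- With a fixed polynomial part, each sweep attains the full rate (1.1) for local energies on an interval and for Sobolev-norm minimization on spheres (Theorem 5.3).

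The upper bound uses the volume estimate of Li and Siegel [5]. The lower bound uses nearly orthogonal ridge functions, as in [4], and a derivative correction modeled on the dual certificates of [15]. The energy is obtained by smooth convex interpolation [13], which was used in [14] to construct cycles of first-order methods. The optimal rate rests on a cutoff argument related to estimates for kernel Lagrange functions [16], and on a counting argument of Birman–Solomyak type [17].

Section 2 describes the algorithm. Sections 3, 4 and 5 prove the three results in turn, and Section 6 states what remains open.

## 2. Neural network optimization with a fixed width

### 2.1. Shallow neural networks

Let $\Omega\subset\mathbb R^d$ be a bounded domain and let $0\le m\le k$ be integers. Let $V=H^m(\Omega)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Put $\sigma_k(y)=\max(0,y)^k$, where $\sigma_0$ is the Heaviside function. The neurons are
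$$
g_\theta(x)=\sigma_k(\omega\cdot x+b),\qquad \theta=(\omega,b)\in\Theta=S^{d-1}\times[c_1,c_2],
$$
where $c_1\le\omega\cdot x\le c_2$ for all $x\in\Omega$ and $\omega\in S^{d-1}$.

The variation norm $\|\cdot\|_{\mathcal K_1}$ is the gauge of the closed convex hull of $\mathbb D=\{\pm g_\theta\}$. Every $u\in\mathcal K_1$ is the integral of $g_\theta$ against a signed measure of total variation $\|u\|_{\mathcal K_1}$ [18]. We set
$$
p=k-m+\tfrac12=\alpha d .
$$
Unless stated otherwise, constants and the symbols $\lesssim$, $\asymp$ depend only on $d,k,m,\Omega,c_1,c_2$.

**Lemma 2.1** ([5, Lemma 2.1] and [4]; see [1, Section 3]). *There is $C_0$ such that, for all $g_1,\dots,g_j\in\mathbb D$,*
$$
\Big(\prod_{i=1}^j\operatorname{dist}\big(g_i,\operatorname{span}\{g_1,\dots,g_{i-1}\}\big)\Big)^{1/j}\le C_0\,j^{-\alpha}.
$$

### 2.2. The fixed-size algorithm

Let $E\colon V\to\mathbb R$ be convex and $L$-smooth, with a minimizer $u\in\mathcal K_1$. We assume that the minimizers below exist, as they do when $E$ is $\mu$-strongly convex. Numbering the neurons by their time of insertion gives the following form of the algorithm in [1].

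> **Algorithm 1 (Fixed-size OGA).** Given $g_{1-n},\dots,g_0\in\mathbb D$, for $t=1,2,\dots$:
>
> 1. Set $H_t=\operatorname{span}\{g_{t-n+1},\dots,g_{t-1}\}$ and find $v_t\in\arg\min_{H_t}E$.
> 2. Set $F_t(\theta)=-\langle\nabla E(v_t),g_\theta\rangle$, select $\theta_t\in\Theta$, and set $g_t=\pm g_{\theta_t}$.
> 3. Find $u_t\in\arg\min\{E(v):v\in H_t+\operatorname{span}\{g_t\}\}$.

Write $A_t=\max_\Theta|F_t|$. The selection is *$\gamma$-weak* if $|F_t(\theta_t)|\ge\gamma A_t$, and *exact* if this holds with $\gamma=1$. It is *randomized* if $\theta_t$ maximizes $|F_t|$ among $N$ fresh independent samples.

Let $\mathcal Q$ be the space of polynomials of degree at most $k$. In the *augmented* algorithm, $\mathcal Q$ is added to every $H_t$. Since
$$
g_\theta+(-1)^kg_{-\theta}=(\omega\cdot x+b)^k,\tag{2.1}
$$
this costs at most $2\binom{k+d}{d}$ additional neurons.

A *sweep* is any set of $n$ consecutive steps. The errors $e_t=E(u_t)-E(u)$ are not monotone, so we sort those of a given sweep as
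$$
e_1^*\ge e_2^*\ge\dots\ge e_n^* .
$$
The best iterate has error $e_n^*$ and can be identified by comparing energies. By convexity and $\nabla E(v_t)\perp H_t$,
$$
e_t\le E(v_t)-E(u)\le\langle\nabla E(v_t),v_t-u\rangle\le\|u\|_{\mathcal K_1}A_t.\tag{2.2}
$$

## 3. Convergence for convex energies

In this section, we prove an estimate that holds in every sweep and for every initialization.

**Theorem 3.1.** *Let $E$ be convex and $L$-smooth, with a minimizer $u\in\mathcal K_1$. For Algorithm 1 with $\gamma$-weak selection, augmented or not, every sweep satisfies*
$$
e_j^*\le\frac{2LC_0^2}{\gamma^2}\|u\|_{\mathcal K_1}^2\,j^{-2\alpha},\qquad 1\le j\le n.
$$
*If $E$ is also $\mu$-strongly convex, at least half of the iterates in each sweep satisfy*
$$
\|u-u_t\|\lesssim\gamma^{-1}\sqrt{L/\mu}\,\|u\|_{\mathcal K_1}n^{-\alpha}.
$$

*Proof.* Let $T$ consist of the $j$ steps of the sweep with the largest errors. For $t\in T$, put
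$$
d_t=\operatorname{dist}\big(g_t,\operatorname{span}\{g_{t'}:t'\in T,\ t'<t\}\big),\qquad \tilde e_t=E(v_t)-E(u).
$$
This span lies in $H_t$, because $t-t'\le n-1$. Smoothness gives $\|\nabla E(v_t)\|^2\le2L\tilde e_t$. Hence, by (2.2),
$$
\gamma\tilde e_t\le\|u\|_{\mathcal K_1}|\langle\nabla E(v_t),g_t\rangle|\le\|u\|_{\mathcal K_1}\sqrt{2L\tilde e_t}\,d_t .
$$
Thus $e_j^*\le\tilde e_t\le2L\gamma^{-2}\|u\|_{\mathcal K_1}^2d_t^2$ for every $t\in T$. By Lemma 2.1, some $d_t$ is at most $C_0j^{-\alpha}$. For the last assertion, take $j=\lceil n/2\rceil$ and use $\frac\mu2\|u-u_t\|^2\le e_t$. ∎

**Remark 3.2.** In $L^2$, the rate $n^{-\alpha}$ is that of the Kolmogorov widths of the unit ball of $\mathcal K_1$ [4]. The theorem therefore guarantees only the accuracy of the best linear method. The next section shows that this is not a defect of the proof.

## 4. Sharpness of the convergence rate

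In this section, we construct energies for which the algorithm keeps inserting neurons that do not help to approximate $u$. After a translation, we assume that $\Omega$ contains the closed ball of radius $2r_0$ about the origin. The parameter set $\Theta$ is then a compact subset of $S^{d-1}\times\mathbb R$ that contains all $(\omega,b)$ with $|b|\le r_0$.

### 4.1. Nearly orthogonal ridge functions

For small $h>0$ and $\theta\in S^{d-1}\times\mathbb R$, define
$$
\tau_\theta(x)=\frac{\omega\cdot x+b}{h},\qquad \Pi_\theta=\{\tau_\theta=0\},\qquad \mathcal Rf(\theta)=\int_{\Pi_\theta}f,\qquad \varrho(\theta,\theta')=\frac{\min_\pm|\theta\pm\theta'|}{h}.
$$
For $d=1$, the Radon transform $\mathcal R$ is point evaluation. A family $\{\theta_j\}$ is *$R$-separated* if $\varrho(\theta_i,\theta_j)\ge R\ge1$ for $i\ne j$. A packing argument in dimension $d$ then gives
$$
\sup_\theta\sum_j(1+\varrho(\theta,\theta_j))^{-d-1}\lesssim1,\qquad \sum_{j\ne i}\varrho(\theta_i,\theta_j)^{-d-1}\lesssim R^{-d-1}.\tag{4.1}
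$$

A *plate at $\theta$* is a function $\chi(x)\,w(\tau_\theta(x))$. Here $\chi$ ranges over a fixed bounded subset of $C_c^\infty(\mathbb R^d)$. The profile $w$ ranges over a fixed finite set of bounded, compactly supported functions whose moments of orders $0,\dots,d$ vanish.

**Lemma 4.1.** *A plate $f$ at $\theta$ satisfies $|\mathcal Rf(\theta')|\lesssim(1+\varrho(\theta,\theta'))^{-d-1}$. Plates $f_j$ at $1$-separated points satisfy*
$$
\Big\|\sum_ja_jf_j\Big\|_{L^2}^2\lesssim h\sum_ja_j^2 .
$$

*Proof.* Let $\vartheta$ be the angle between $\omega$ and $\omega'$. On $\Pi_{\theta'}$, the gradient of $\tau_\theta$ has length $h^{-1}\sin\vartheta$. The profile $w$ is the $(d+1)$th derivative of a bounded, compactly supported function. Integration by parts along $\Pi_{\theta'}$ therefore gives
$$
|\mathcal Rf(\theta')|\lesssim\min\{1,(h/\sin\vartheta)^{d+1}\}.
$$
If $\Pi_{\theta'}$ meets the support of $f$, then $|b\pm b'|\lesssim h+|\omega\pm\omega'|$, so $\varrho(\theta,\theta')\lesssim1+h^{-1}\sin\vartheta$. This proves the first estimate.

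Writing $f_j=\chi_jw_j(\tau_{\theta_j})$, we obtain
$$
\Big|\int f_if_j\Big|=h\Big|\int w_j(y)\,\mathcal R(\chi_jf_i)(\omega_j,b_j-hy)\,dy\Big|\lesssim h(1+\varrho(\theta_i,\theta_j))^{-d-1}.
$$
The second estimate follows from (4.1) and Schur's test. ∎

### 4.2. Gradients with a prescribed maximizer

The next lemma controls the selection over the entire continuous dictionary.

**Lemma 4.2.** *There is a constant $R\ge1$ with the following property. For all small $h$ and every finite $R$-separated family $\{\theta_j\}$ with $|b_j|\le r_0$, there are $\psi_j\in V$, orthogonal to $\mathcal Q$, such that:*

1. *$\langle\psi_i,g_{\theta_j}\rangle=\delta_{ij}$ and $\|\sum_ja_j\psi_j\|^2\lesssim h^{-2p}\sum_ja_j^2$.*
2. *If $|a_t|=R$ and $|a_j|\le1$ for $j\ne t$, then $|\langle\sum_ja_j\psi_j,g_\theta\rangle|$ attains its maximum exactly at $\theta=\pm\theta_t$.*
3. *In part 2, one can add to $\sum_ja_j\psi_j$ an arbitrarily small element, orthogonal to every $g_{\theta_j}$, so that $\theta_t$ is the only maximizer in $\Theta$.*

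*Proof.* **Step 1: local functionals.** Fix a radial, nonincreasing $\chi\in C_c^\infty(B(0,r_0))$ with integral $1$ over each hyperplane through the origin. Put $\chi_j(x)=\chi(x+b_j\omega_j)$. Then $0\le\mathcal R\chi_j\le1=\mathcal R\chi_j(\theta_j)$.

Fix $\varphi\in C_c^\infty(\mathbb R)$ with vanishing moments of orders $0,\dots,d+1$ and
$$
\varphi(0)=1,\qquad|\varphi(y)|\le1-c\min\{1,y^2\}.
$$
Such a function is obtained from a bump by correcting its moments with a small, widely dilated function supported away from the bump.

For $\xi=(\xi',\xi_0)\in\mathbb R^d\times\mathbb R$, write $\ell_\xi(x)=\xi'\cdot x+\xi_0$. Given $a\in\mathbb R$ and a tangent vector $\xi$ at $\theta_j$, that is, $\xi'\perp\omega_j$, consider the functional
$$
v\mapsto\frac1{k!}\int f\,\partial_{\omega_j}^{k+1}v,\qquad f=\chi_j\,\varphi(\tau_{\theta_j})\,(a+\tau_{\theta_j}\ell_\xi),\tag{4.2}
$$
in the sense of distributions. It annihilates $\mathcal Q$. Move $k+1-m$ derivatives onto $f$, which produces $h^{-(k+1-m)}$ times a sum of plates. By Lemma 4.1, a sum of such functionals with coefficients $(a_j,\xi_j)$ has norm at most
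$$
Ch^{-p}\Big(\sum_ja_j^2+|\xi_j|^2\Big)^{1/2}.\tag{4.3}
$$

The value of (4.2) at $g_\theta$ is $\phi(\theta)=(\omega_j\cdot\omega)^{k+1}\mathcal Rf(\theta)$. In particular, $\phi(-\theta)=(-1)^{k+1}\phi(\theta)$. Differentiating $\mathcal Rf$ in $b$, or along a rotation of $\omega$, amounts to applying $-\omega\cdot\nabla$, or a rotation vector field, to $f$. Each operation produces $h^{-1}$ times a sum of plates. Hence
$$
h^i|\nabla^i\phi(\theta)|\lesssim(|a|+|\xi|)(1+\varrho(\theta,\theta_j))^{-d-1},\qquad i=0,1,2.\tag{4.4}
$$

**Step 2: the peak.** The bilinear form
$$
\mathcal B_j(\xi,\zeta)=\int_{\Pi_{\theta_j}}\chi_j\ell_\xi\ell_\zeta
$$
is uniformly positive definite on tangent vectors. Let $\phi_j$ be the function $\phi$ with $(a,\xi)=(1,0)$. We claim that
$$
\phi_j(\theta_j)=1,\qquad|\phi_j(\theta)|\le1-c_0\min\{1,\varrho(\theta,\theta_j)^2\}.\tag{4.5}
$$
By (4.4), $|\phi_j|\le\frac12$ when $\varrho$ exceeds a constant $\varrho_0$. For $\varrho\le\varrho_0$, we may assume $\theta_j-\theta=h\varrho\zeta$, where $\zeta$ is a unit vector within $O(h)$ of the tangent space. On $\Pi_\theta$, we have $\tau_{\theta_j}=\varrho\ell_\zeta$. For small $h$, it follows that
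$$
|\phi_j(\theta)|\le\int_{\Pi_\theta}\chi_j\big(1-c\min\{1,\varrho^2\ell_\zeta^2\}\big)\le1-c'\varrho^2 .
$$
This proves (4.5).

**Step 3: interpolation.** Call $(\phi(\theta),h\nabla\phi(\theta))$ the *jet* of $\phi$ at $\theta$. By (4.5), $\nabla\phi_j(\theta_j)=0$. The identity for $\tau_{\theta_j}$ in Step 2 shows that the jet of (4.2) at $\theta_j$ is $(a,-\mathcal B_j(\xi,\cdot))$.

Thus the map from all coefficients to the jets at all nodes has uniformly invertible diagonal blocks. By (4.1) and (4.4), its off-diagonal part has norm $O(R^{-d-1})$ on both $\ell^2$ and $\ell^\infty$. For large $R$, the map is invertible on both spaces, with bounds independent of $R$ and $h$.

Let $\psi_j$ be the Riesz representative of the functional with jet $(\delta_{ij},0)$ at $\theta_i$. Part 1 follows from (4.3).

For part 2, put $F(\theta)=\langle\sum_ja_j\psi_j,g_\theta\rangle$. The function $F-a_t\phi_t$ has zero jet at $\theta_t$ and jets of size at most $1+CR^{-d}$ at the other nodes. Its coefficients are therefore bounded independently of $R$. By (4.1), (4.4) and Taylor's theorem, its modulus is at most $C\min\{1,\varrho(\theta,\theta_t)^2\}$. Hence
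$$
|F(\theta)|\le R-(c_0R-C)\min\{1,\varrho(\theta,\theta_t)^2\},\qquad|F(\pm\theta_t)|=R.\tag{4.6}
$$
We fix $R$ large enough that $c_0R>C$.

**Step 4: orientation.** Choose $\chi^0\in C_c^\infty(\Omega)$ with $\int\chi^0(\omega_t\cdot x+b_t)^k\ne0$. From $v\mapsto\int\chi^0v$, subtract the functional of Step 3 that has the same jets at all nodes. The values of the difference on the neurons form a smooth function $\tilde F$ with zero jets at all nodes. By (2.1), $\tilde F(-\theta_t)\ne0$.

Add a small multiple of $\tilde F$ to $F$, with the sign that reduces $|F|$ near $-\theta_t$. By (4.6) and the compactness of $\Theta$, only the maximizer $\theta_t$ remains. ∎

### 4.3. Periodic orbits

We prescribe the energy at finitely many points and extend it by the following result.

**Lemma 4.3** (a consequence of [13, Theorem 4]). *Let $0<\mu\le L/2$. Suppose that finitely many triples $(x_i,G_i,E_i)\in V\times V\times\mathbb R$ satisfy, for all $i,j$,*
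$$
D(x_i,x_j):=E_i-E_j-\langle G_j,x_i-x_j\rangle\ge\frac2L\|G_i-G_j\|^2+2\mu\|x_i-x_j\|^2 .
$$
*Then some $\mu$-strongly convex, $L$-smooth energy satisfies $E(x_i)=E_i$ and $\nabla E(x_i)=G_i$.*

The cited theorem is applied on the span of the data, and $\frac\mu2\|\cdot\|^2$ is added on the orthogonal complement.

**Theorem 4.4.** *There are $c,C,n_0>0$ such that the following holds for $n\ge n_0$ and $0<\varepsilon<\frac12$. In each case below, there are a $\mu$-strongly convex, $L$-smooth energy with minimizer $0\ne u\in\mathcal K_1$ and an initialization for which Algorithm 1 with exact selection is periodic and satisfies, for all $t\ge1$:*

1. *$E(u_t)-E(u)\ge cL\|u\|_{\mathcal K_1}^2n^{-2\alpha}$, with $L/\mu\le Cn$.*
2. *$\|u-u_t\|\ge c\|u\|_{\mathcal K_1}n^{-\alpha-\varepsilon}$, with $L/\mu\le C\varepsilon^{-2}$.*

*The maximizer $\theta_t$ is unique at every step. The same conclusions hold for the augmented algorithm, where the maximizers $\pm\theta_t$ generate the same space.*

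*Proof.* **Step 1: blocks of neurons.** Parametrize a small patch of $S^{d-1}$ smoothly by $[0,1]^{d-1}$, and let $b\in[0,r_0]$. In these coordinates, take a grid of spacing $\lambda h$, where the constant $\lambda$ makes the nodes $R$-separated. Put $q=k+d+2$ and group the nodes into cubic blocks of $J=(q+1)^d$ points. Choose $h\asymp n^{-1/d}$ so that there are at least $3n$ blocks.

If node $j$ has position $i\in\{0,\dots,q\}$ in the $b$ direction of its block, set $g_j=(-1)^ig_{\theta_j}$ and $w_j=\binom qi$. Give $\psi_j$ the same sign, so that the two systems remain biorthogonal. For a block $B$, define
$$
z_B=\sum_{j\in B}w_jg_j .
$$
Each row in the $b$ direction contributes $h^kw(\tau_\theta)$, where $w$ is a $q$th difference of $\sigma_k$. This profile is a $(d+1)$th difference of a B-spline. Hence $w,w',\dots,w^{(m)}$ are admissible profiles for plates. Lemma 4.1, with a cutoff equal to $1$ on $\Omega$, gives
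$$
\Big\|\sum_Ba_Bz_B\Big\|^2\lesssim h^{2p}\sum_Ba_B^2.\tag{4.7}
$$

If node $j$ is within $O(h)$ of a block $B$, tensor-product Lagrange extrapolation gives coefficients $|\lambda_{ji}|\lesssim1$ such that
$$
\tilde g_j=g_j-\sum_{i\in B}\lambda_{ji}g_i\quad\text{satisfies}\quad\|\tilde g_j\|\lesssim h^p.\tag{4.8}
$$
Indeed, on a slab of width $O(h)$ around $\Pi_{\theta_j}$, all derivatives of order at most $m$ are $O(h^{k-m})$. Outside this slab, they depend smoothly on the parameters, and the extrapolation error is $O(h^{q+1})$.

**Step 2: the orbit and the target.** List the blocks along a path through adjacent blocks, and take the first $\lceil2n/J\rceil$ of them. Visit the odd-numbered ones in increasing order, then the even-numbered ones in decreasing order. In this closed tour, consecutive blocks are within $O(h)$ of each other.

Number the nodes of the tour, block after block, by $\mathbb Z_M$, where $2n\le M\le3n$. Distances between indices are measured in $\mathbb Z_M$. Put
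$$
W_t=\{t-n+1,\dots,t-1\}\subset\mathbb Z_M .
$$

Choose $S\le n$ further blocks, with node set $I$, and define
$$
u=h^{-p}\sum_{B\subset I}z_B,\qquad\psi_*=h^p\sum_{j\in I}\psi_j,\qquad\Sigma=\langle\psi_*,u\rangle=\sum_{j\in I}w_j\asymp S.
$$
Then
$$
\|u\|_{\mathcal K_1}\lesssim Sh^{-p},\qquad\|u\|^2+\|\psi_*\|^2\lesssim S.\tag{4.9}
$$
The vector $\psi_*$ is orthogonal to $\mathcal Q$ and to all neurons of the tour.

**Step 3: iterates and gradients.** For exponents $\beta,\beta'\in[0,1]$, define
$$
G_t=-\psi_*-h^p\sum_{j\in\mathbb Z_M\setminus W_t}a_j^t\psi_j,\qquad a_t^t=R,\qquad a_j^t=\operatorname{dist}(j,W_t)^{-\beta}\quad(j\ne t).
$$
For the unaugmented algorithm, perturb $G_t$ as in Lemma 4.2(3) by an element of norm at most $1$. This changes no inner product with a node neuron. Next, define
$$
v_t=h^{-p}\Big(\sum_{B\subset W_t}\operatorname{dist}(B,W_t^c)^{-\beta'}z_B+\delta\sum_j\tilde g_j\Big).\tag{4.10}
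$$
The last sum runs over the at most $2J$ nodes of $W_t$ whose blocks are not contained in $W_t$. For each of them, (4.8) is used with the neighboring block of the tour that is contained in $W_t$.

That neighboring block has coefficient at least $1/J$ in the first sum. A small constant $\delta>0$ therefore ensures that
$$
v_t=h^{-p}\sum_{j\in W_t}c_j^tg_j,\qquad c_j^t\gtrsim\operatorname{dist}(j,W_t^c)^{-\beta'}.
$$

Consider the triples $(u,0,0)$ and $(v_t,G_t,\Sigma/2)$ for $t\in\mathbb Z_M$. Since $\langle G_t,v_t\rangle=0$ and $\langle G_t,u\rangle=-\Sigma$,
$$
D(u,v_t)=D(v_t,u)=\Sigma/2.\tag{4.11}
$$
Let $t'\ne t$ be at distance $\ell$ from $t$. The set $W_{t'}\setminus W_t$ has $\min\{\ell,n-1\}\gtrsim\ell$ elements. Each is within distance $\ell$ of both $W_t$ and $W_{t'}^c$. Hence
$$
D(v_{t'},v_t)=\sum_{j\in W_{t'}\setminus W_t}a_j^tc_j^{t'}\gtrsim\ell^{1-\beta-\beta'}.\tag{4.12}
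$$

Suppose that a strongly convex $E$ interpolates these triples. Start the algorithm from the tour neurons $g_{1-n},\dots,g_0$. If the retained neurons are indexed by $W_t$, then $v_t\in H_t$ and $G_t\perp H_t$, so $v_t$ is the minimizer over $H_t$. By Lemma 4.2, the algorithm selects $g_t$, with the asserted uniqueness. By induction, it follows the tour forever. It remains to apply Lemma 4.3.

**Step 4: proof of part 2.** Take $\beta=\beta'=\frac12-\varepsilon$ and $S=\lceil n^{2\varepsilon}\rceil$. We compare the coefficients $a_j^t$, and the block coefficients in (4.10), at two times at distance $\ell$. Within distance $2\ell+J$ of the ends of $W_t$, we bound the two sequences separately. At a larger distance $i$, they differ by $O(\ell i^{-\beta-1})$. Lemma 4.2(1), (4.7) and (4.8) give
$$
\|G_t-G_{t'}\|^2+\|v_t-v_{t'}\|^2\lesssim1+\sum_{i\le C\ell}i^{-2\beta}+\ell^2\sum_{i>\ell}i^{-2\beta-2}\lesssim\varepsilon^{-1}\ell^{2\varepsilon}.
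$$
The same estimates and (4.9) give $\|G_t\|^2+\|v_t-u\|^2\lesssim\varepsilon^{-1}S$. By (4.11) and (4.12), Lemma 4.3 applies with $\mu\asymp\varepsilon$ and $L\asymp\varepsilon^{-1}$.

Finally, $\langle\psi_*,u-u_t\rangle=\Sigma$ for every $t$. By (4.9),
$$
\|u-u_t\|\gtrsim S^{1/2}\gtrsim\|u\|_{\mathcal K_1}h^pS^{-1/2}\gtrsim\|u\|_{\mathcal K_1}n^{-\alpha-\varepsilon}.
$$

**Step 5: proof of part 1.** Take $\beta=1$, $\beta'=0$ and $S=1$. Add the triple
$$
\Big(v_*,-\frac{\psi_*}4,\frac\Sigma8\Big),\qquad v_*=\Sigma h^{-p}\sum_{B\subset\mathbb Z_M}z_B .
$$
Since $-\langle G_t,v_*\rangle\ge\Sigma$, direct substitution gives
$$
D(v_*,u)=D(u,v_*)=\frac\Sigma8,\qquad D(v_t,v_*)=\frac{3\Sigma}8,\qquad D(v_*,v_t)\ge\frac{5\Sigma}8 .
$$
Together with (4.11) and (4.12), this shows that $D\gtrsim1$ for every pair of distinct points. All prescribed gradients have norm $O(1)$, and all points have squared norm $O(n)$. Lemma 4.3 therefore applies with $L\asymp1$ and $\mu\asymp1/n$.

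The point $v_*$ minimizes $E$ over the span of $\mathcal Q$ and all tour neurons. Consequently,
$$
E(u_t)-E(u)\ge\Sigma/8\gtrsim L\|u\|_{\mathcal K_1}^2h^{2p}\asymp L\|u\|_{\mathcal K_1}^2n^{-2\alpha}.\qquad∎
$$

**Remark 4.5.** Large randomized dictionaries follow these orbits. Fix $n$ and a number of steps $K$, and sample from any distribution with full support. The active neurons are linearly independent modulo $\mathcal Q$, by biorthogonality. Hence $v_t$, $u_t$ and $F_t$ depend continuously on their parameters near the orbit. Uniqueness of the maximizers and induction show that the first $K$ randomized iterates converge in probability to the exact ones as $N\to\infty$. The lower bounds, with $c/2$ in place of $c$, thus hold for all $t\le K$ with probability tending to one.

## 5. Optimal convergence on intervals and spheres

The energies of Section 4 place the maximizer of $|F_t|$ away from the measure that represents $u$. We now show that this can happen only rarely for the augmented algorithm in the following two settings.

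**(I) Local energies on an interval.** Here $\Omega=(0,1)$ and
$$
E(v)=\sum_{i=0}^m\int_0^1\Phi_i(x,v^{(i)}(x))\,dx,\qquad\mu\le\partial_y^2\Phi_i(x,y)\le L,
$$
where $\mu>0$ and $E$ is finite on $V$. This includes linear and nonlinear Neumann problems with measurable coefficients.

**(S) Sobolev-norm minimization on a sphere.** Here $V=H^m(S^d)$ with norm $\|(1-\Delta)^{m/2}v\|_{L^2}$, and $E(v)=\frac12\|v-u\|^2$. The neurons are $g_\theta(x)=\sigma_k(\theta\cdot x)$ with $\theta\in\Theta=S^d$, and $\mathcal Q$ consists of the homogeneous polynomials of degree $k$. This includes least squares approximation and the Ritz method for $-\Delta u+u=f$.

In this section, constants may also depend on $\mu$, $L$ and $\gamma$. By scaling, we assume $\|u\|_{\mathcal K_1}=1$ in the lemmas and proofs.

In (I), every neuron equals $\pm\sigma_k(\cdot-y)$ modulo $\mathcal Q$ for some $y\in[0,1]$. We use $y$ as its parameter, regard $[0,1]$ as an arc of $S^1$, and extend $F_t$ by zero. In both settings, $F_t$ is then a function on $S^d$ that vanishes at the parameters of the retained neurons.

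Put $s=p+d/2\ge1$. We write $(\cdot,\cdot)$ for the $L^2(S^d)$ inner product and $\|\cdot\|_s$ for the $H^s(S^d)$ norm.

### 5.1. A local energy inequality

**Lemma 5.1.** *There are an elliptic pseudodifferential operator $P\in OPS^s_{1,0}(S^d)$ and a measure $\nu$, both independent of $t$, with the following properties. The measure $\nu$ dominates the surface measure and has mass $O(1)$. For every $t$, we have $F_t\in H^s(S^d)$ and*
$$
\big(\varpi_tPF_t-z_t,\;P(\eta F_t)\big)\le A_t\int\eta\,d\nu\qquad\text{for all smooth }\eta\ge0.\tag{5.1}
$$
*In (S), $\varpi_t=1$ and $z_t=0$. In (I), $P$ is a differential operator, $1/L\le\varpi_t\le1/\mu$, and $|z_t|^2\lesssim A_t$.*

*Proof.* Let $\nu$ be the surface measure plus the total variation of a representing measure of $u$. In (S), symmetrize it under $\theta\mapsto-\theta$. Write $r=u-v_t$.

*Setting (I).* Here $s=k-m+1$. Put $P=(-1)^s(k!)^{-1}\partial^s$. For $f\in H_0^s(0,1)$, the functional
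$$
\Lambda_f(v)=\int_0^1Pf\;v^{(m)}
$$
annihilates $\mathcal Q$ and takes the value $f(y)$ at $\sigma_k(\cdot-y)$.

Since $\nabla E(u)=0$, there are functions $\mu\le a_i\le L$ such that
$$
-\langle\nabla E(v_t),v\rangle=\sum_{i=0}^m\int_0^1a_ir^{(i)}v^{(i)}.
$$
This functional annihilates $\mathcal Q$. Subtracting from $v$ its Taylor polynomial of degree $m-1$ at $0$, we can write the functional as
$$
\int_0^1(a_mr^{(m)}+z)\,v^{(m)},\qquad\|z\|_\infty\lesssim\|r\| .
$$
The function $a_mr^{(m)}+z$ is orthogonal to polynomials of degree less than $s$. It therefore equals $Pf$ for some $f\in H_0^s(0,1)$, and evaluation on neurons shows that $f=F_t$.

Set $\varpi_t=1/a_m$ and $z_t=z/a_m$ on $(0,1)$, and extend them by $1/L$ and $0$. By (2.2), $\mu\|r\|^2\le A_t$, so $|z_t|^2\lesssim A_t$. The left side of (5.1) equals $\Lambda_{\eta F_t}(u-v_t)$. Since $\eta F_t$ vanishes at the retained parameters, $\Lambda_{\eta F_t}(v_t)=0$. The representation of $u$ now gives (5.1).

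*Setting (S).* By the Funk–Hecke formula, the kernel $\sigma_k(\theta\cdot x)$ acts on spherical harmonics of degree $\ell$ by the factor
$$
\lambda_\ell=\frac{c_{d,k}}{\Gamma\big(1+\frac{k-\ell}2\big)\,\Gamma\big(\frac{k+\ell+d+1}2\big)},\qquad c_{d,k}>0;
$$
see [19, Appendix D]. This factor is nonzero when $\ell-k$ is odd, and zero when $\ell-k$ is even and positive. Since $r$ is orthogonal to $\mathcal Q$ and lies in the closed span of the neurons, it belongs to the subspace $V_0$ of functions with parity $(-1)^{k+1}$.

For odd $\ell-k$, let $P$ have the multiplier $|\lambda_\ell|^{-1}(1+\ell(\ell+d-1))^{-m/2}$. For $\ell>k$, the reflection formula shows that this is a constant multiple of
$$
\frac{\Gamma((\ell+k+d+1)/2)}{\Gamma((\ell-k)/2)}\,(1+\ell(\ell+d-1))^{-m/2}.
$$
Use the same expression for all $\ell>k$, and the value $1$ for the remaining degrees. By Stirling's expansion, $P$ is an elliptic symbol of order $s$ in the first-order operator $(-\Delta+(d-1)^2/4)^{1/2}$. Such a function of this operator is an elliptic element of $OPS^s_{1,0}$ [20].

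The map $v\mapsto\langle v,g_{(\cdot)}\rangle$ is an isometry from $V_0$ onto the functions in $H^s(S^d)$ of the same parity, with norm $\|P\cdot\|_0$. It sends $r$ to $F_t$. For even $\eta$, let $r_\eta$ be the preimage of $\eta F_t$. It is orthogonal to $H_t$, so
$$
(PF_t,P(\eta F_t))=\langle r,r_\eta\rangle=\langle u,r_\eta\rangle\le A_t\int\eta\,d\nu .
$$
The odd part of $\eta$ contributes to neither side of (5.1). ∎

The next lemma shows that $F_t$ has no narrow peak where $\nu$ has little mass. It needs no assumption on the positions of the neurons.

**Lemma 5.2.** *If $0<h\le1$ and $h^{2p}\nu(B(\theta,h))\le A_t$, then*
$$
|F_t(\theta')-F_t(\theta)|\lesssim A_t\Big(\frac{\operatorname{dist}(\theta,\theta')}h\Big)^{1/2},\qquad\theta'\in B(\theta,h/2).
$$

*Proof.* We drop the index $t$. We use the Kato–Ponce estimate for $P\in OPS^s_{1,0}$ with $s>0$ [21, Section 3.6]:
$$
\|P(\zeta f)-\zeta Pf\|_0\lesssim\|\zeta\|_{W^{1,\infty}}\|f\|_{s-1}+\|\zeta\|_s\|f\|_\infty.\tag{5.2}
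$$

For $i\ge0$, put $h_i=(1-2^{-i-1})h$ and $\delta_i=2^{-i-3}h$. Choose cutoffs $0\le\eta_i\le1$ that equal $1$ on $B(\theta,h_i)$, are supported in $B(\theta,h_i+\delta_i)$, and satisfy $|\nabla^j\eta_i|\le C_j\delta_i^{-j}$. Define
$$
X_i=\|\eta_iF\|_s,\qquad Y_i=Ah^{d/2}\delta_i^{-s},\qquad Z_i=X_{i+1}^{1-1/s}Y_i^{1/s}+Y_i .
$$
The hypothesis gives $A\,\nu(B(\theta,h))\le Y_i^2$. Let $f=\eta_{i+1}F$. By (5.2) and Sobolev interpolation,
$$
\|P(\zeta f)-\zeta Pf\|_0\lesssim Z_i\qquad\text{for }\zeta=\eta_i,\ \eta_i^2.\tag{5.3}
$$

Apply (5.1) with $\eta=\eta_i^2$. In (S), the supports of $F-f$ and $\eta_i^2f$ are at distance at least $\delta_i$. Off the diagonal, the kernel of $P^*P$ is $O(\operatorname{dist}^{-d-2s})$. Hence
$$
|(P(F-f),P(\eta_i^2f))|\lesssim Y_i^2 .
$$
In (I), the corresponding term vanishes because $P$ is local, and $\|z\|_{L^2(B(\theta,h))}\lesssim Y_i$. In both cases,
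$$
(\varpi Pf,P(\eta_i^2f))\lesssim Y_i^2+Y_i(X_{i+1}+Z_i).
$$
By ellipticity and two applications of (5.3),
$$
X_i^2\lesssim\|\eta_iPf\|_0^2+Z_i^2\lesssim X_{i+1}Z_i+Z_i^2 .
$$
Young's inequality now yields $X_i^2\le4^{-s-2}X_{i+1}^2+CY_i^2$.

We have $Y_i^2=4^{si}Y_0^2$, and $X_i^2\le C(F,h)\,4^{(s+1)i}$ because $F\in H^s$. Iterating the inequality gives $X_0\lesssim Y_0\lesssim Ah^{d/2-s}$. Interpolation with $\|\eta_0F\|_0\lesssim Ah^{d/2}$ gives $\|\eta_0F\|_{(d+1)/2}\lesssim Ah^{-1/2}$. The embedding $H^{(d+1)/2}\subset C^{0,1/2}$ completes the proof. ∎

### 5.2. Convergence rates

**Theorem 5.3.** *Consider the augmented algorithm in setting (I) or (S), with $u\in\mathcal K_1$ and any initialization. Fix a sweep and $1\le j\le n$.*

1. *With $\gamma$-weak selection,*
$$
e_j^*\lesssim\|u\|_{\mathcal K_1}^2\,j^{-1-2\alpha}.
$$
*In particular, at least half of the iterates satisfy $\|u-u_t\|\lesssim\|u\|_{\mathcal K_1}n^{-1/2-\alpha}$.*

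2. *Suppose that the selection is randomized, with uniform samples from $\Theta$ and $N\ge n^{\max\{1,\,1/(2\alpha)\}}\log(2n)$. For each $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
e_j^*\lesssim\|u\|_{\mathcal K_1}^2\,(\delta j)^{-1-2\alpha}.
$$

*Proof.* Fix $1\le y\le n$ and put $a=y^{-1-2\alpha}$. Call a step *bad* if $A_t>a$. By (2.2), every other step has $e_t\le a$.

Let $h(\theta)$ be the largest $h\in(0,1]$ such that $h^{2p}\nu(B(\theta,h))\le a$, where the balls are open. The inclusion $B(\theta',h-\operatorname{dist}(\theta,\theta'))\subset B(\theta,h)$ shows that $h(\cdot)$ is $1$-Lipschitz. Moreover, $h(\theta)^d\gtrsim a^{1/(2\alpha)}$.

**Step 1: counting.** Call a bad step *successful* if $|F_t(\theta_t)|\ge\gamma A_t$. At such a step, Lemma 5.2 shows that $F_t$ has no zero in $B(\theta_t,c\gamma^2h(\theta_t))$. All parameters selected earlier in the same sweep are zeros of $F_t$, so they lie outside this ball.

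Let $J_\ell$ be the number of successful steps of the sweep with $2^{-\ell-1}<h(\theta_t)\le2^{-\ell}$. Their parameters are separated by a constant multiple of $2^{-\ell}$, so $J_\ell\lesssim2^{\ell d}$. For $\ell\ge1$, the balls $B(\theta_t,2^{1-\ell})$ have bounded overlap, and each has $\nu$-mass greater than $a\,2^{2p(\ell-1)}$. Therefore
$$
J_\ell\lesssim\min\{2^{\ell d},\,a^{-1}2^{-2\alpha\ell d}\},\qquad\sum_{\ell\ge0}J_\ell\lesssim y.\tag{5.4}
$$

With weak selection, every bad step is successful. Thus at most $Cy$ steps have $e_t>y^{-1-2\alpha}$, where we may assume $C\ge1$. Part 1 follows by taking $y=j/(2C)$. If this number is less than $1$, we use instead $e_t\le E(0)-E(u)\lesssim1$.

**Step 2: randomized selection.** Take $\gamma=\frac12$. Give a successful step the weight $1+N^{-1}h(\theta_t)^{-d}$, and give every other step the weight $0$. We claim that a bad step has expected weight at least $c>0$, conditionally on the past.

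Let $\pi$ be the probability that one sample falls in $U=\{|F_t|\ge A_t/2\}$. If $N\pi\ge\frac12$, the step is successful with probability at least $1-e^{-1/2}$.

Otherwise, let $\theta^*$ maximize $|F_t|$. By Lemma 5.2, $U$ contains a ball $B(\theta^*,c\,h(\theta^*))$ with $c\le\frac12$. The probability that one sample falls in this ball and all others fall outside $U$ is at least
$$
c'Nh(\theta^*)^d(1-\pi)^{N-1}\ge\tfrac12c'Nh(\theta^*)^d .
$$
On this event, the step is successful and $h(\theta_t)\le2h(\theta^*)$. The claim follows.

Only levels with $2^{\ell d}\lesssim a^{-1/(2\alpha)}=y^{1+1/(2\alpha)}$ occur, and there are $O(\log(2y))$ of them. For these levels, (5.4) gives $2^{\ell d}J_\ell\lesssim\max\{y^2,y^{1+1/(2\alpha)}\}$. The total weight of the sweep is therefore at most
$$
C\sum_\ell J_\ell\Big(1+\frac{2^{\ell d}}N\Big)\lesssim y+\frac{\log(2y)}N\max\{y^2,y^{1+1/(2\alpha)}\}\lesssim y .
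$$
Hence the expected number of bad steps is at most $Cy$. Part 2 follows from Markov's inequality with $y=\delta j/C$. The case $y<1$ is again trivial. ∎

### 5.3. The polynomial part

Part 1 of Theorem 5.3 fails without augmentation, even for a least squares problem.

**Proposition 5.4.** *Let $\Omega=(0,1)$, $k=m=0$, $u=1$ and $E(v)=\frac12\|v-u\|^2$. For every $n\ge4$, the unaugmented algorithm with exact selection has a periodic realization with $\|u-u_t\|^2\ge1/(10n)$ for all $t$.*

*Proof.* Put $q=n-2$ and $x_i=i/(2q+1)$. For $1\le i\le2q$, use the neuron $\mathbf 1_{(x_i,1)}$ if $i$ is odd and $\mathbf 1_{(0,x_i)}$ if $i$ is even.

Let $r$ be the residual of the projection of $u$ onto any set of these neurons. It is nonzero because the neurons have distinct jumps. Put $U(y)=\int_y^1r$ and $\rho=U(0)=\|r\|^2$. The function $U$ is piecewise linear between the active knots and the endpoints. It equals $\rho$ at those of even index and $0$ at those of odd index. The correlations of $r$ with $\mathbf 1_{(y,1)}$ and $\mathbf 1_{(0,y)}$ are $U(y)$ and $\rho-U(y)$, and both lie in $[0,\rho]$.

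Insert the knots periodically in the order $1,3,\dots,2q-1,2,4,\dots,2q$. When knot $i$ is due, it is absent. Each of its neighbors is an endpoint or was inserted at most $q+1=n-1$ steps earlier. Its neuron therefore has correlation $\rho$ and is a maximizer.

Any $q+2$ consecutive knots in this order, together with the endpoints, have at most five changes of parity from left to right. For the residual of $u_t$, we obtain
$$
\rho=\int_0^1|U'|^2\le5(2q+1)\rho^2\le10n\rho^2.\qquad∎
$$

**Remark 5.5.** The optimal squared error on $\mathcal K_1$ is of order $n^{-2}$ here. Integration gives the same example for ReLU networks and the energy $\frac12\int_0^1|v'-1|^2$. Unlike Theorem 4.4, this example relies on a particular choice among tied maximizers.

## 6. Conclusion

Over smooth convex energies, the worst-case energy error of the best iterate in a sweep of the fixed-size OGA has exact order $n^{-2\alpha}$. The growing algorithm attains $n^{-1-2\alpha}$. Neither strong convexity nor additional sweeps removes this gap. With a polynomial part, however, one sweep from any initialization attains the optimal rate in settings (I) and (S).

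The energies in Theorem 4.4 are constructed together with their initializations and depend on $n$. They rule out an optimal estimate based only on convexity and smoothness, but they do not determine the rate for a particular PDE. In particular, we have not settled least squares problems on bounded domains with $d\ge2$, which include the experiment in [1]. Theorem 3.1 applies there. The proof of Lemma 5.1 does not, because $\eta F_t$ need not be the correlation function of an element of $V$.
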